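\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Consensus in a growing population with i.i.d.\ incoming opinions: general positive weights and exact rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the symmetric opinion model in which agents keep arriving with nonconstant i.i.d.\ opinions. Markou found conditions for mean square consensus when the interaction weight $\psi$ lies between two positive constants and the opinions have finite variance. We remove both bounds on $\psi$. For every locally Lipschitz weight that is positive on $(0,\infty)$, and opinions with a finite moment of order $p\ge1$, the $p$-th moment about the incoming mean tends to zero, almost surely and in expectation, if and only if the population satisfies $N(t+1)/N(t)\to1$. For bounded weights with $\psi(0)>0$, under a moment condition matched to the decay of $\psi$, we also give an asymptotic formula for the mean square error. When $N(t)=\lfloor e^{t^\alpha}\rfloor$ with $0<\alpha<1$, this error is asymptotic to $\alpha Kt^{\alpha-1}$ with an explicit $K$. For weights with power decay, the moment condition is necessary for this rate.
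\end{abstract}

\section{Introduction}

In models of opinion formation such as those of \cite{HK,MT}, each agent moves toward the others at a rate set by a weight $\psi$ of their distance. A fixed finite group with a continuous positive weight always reaches consensus. A growing group need not, since every newcomer brings fresh disagreement. For linear gossip dynamics, Hendrickx and Martin \cite{HM} showed that the expected variance vanishes if the proportion of arrivals among all events tends to zero, and has a positive limit if that proportion is constant.

The nonlinear model with i.i.d.\ incoming opinions is due to Markou \cite{M23}. Assuming finite variance and $0<\psi_*\le\psi\le\psi_M$, he gave one condition on the arrival times that implies mean square consensus and another that excludes it. For $N(t)=\lfloor e^{t^\alpha}\rfloor$ with $\alpha<1$ he obtained the rate $O(t^{-\gamma})$ for every $\gamma<1-\alpha$. His later paper \cite{M25} treats a continuum of agents with a positive weight and deterministic, uniformly bounded incoming opinions. There the variance vanishes if $\dot N/N\to0$, and is $O(t^{-a})$ if $\dot N/N=O(t^{-a})$, $0<a\le1$. In both papers, a uniform positive lower bound is available for the weights that actually occur. This is lost as soon as a decaying weight, such as $(1+r^2)^{-\beta/2}$, is combined with unbounded opinions, even Gaussian ones. The same difficulty arises, at fixed total mass, for the kinetic Cucker--Smale equation with noncompact data \cite{HWX,M26}.

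Our first aim is to characterize consensus, almost surely as well as in expectation, without upper or lower bounds on the weight and with only a first moment. Our second aim is to find the leading term of the mean square error for bounded positive weights, under a moment condition that is automatic in the setting of \cite{M23}. The main new tool is an inequality for triples of agents. It bounds the variance by a sum in which each pair of opinions relaxes at a rate determined by its own distance at entry, whatever the diameter of the group.

\section{Preliminaries and Main results}

Let $0=t_0<t_1<\cdots$ tend to infinity, let $N_0\ge1$, and put $N(t)=N_0+k$ on $[t_k,t_{k+1})$. Agent $j$ enters at time $\tau_j$ with opinion $\xi_j\in\R^d$. For $j\le N_0$ we have $\tau_j=0$ and $\xi_j$ is deterministic. For $k\geq1$ we have $\tau_{N_0+k}=t_k$ and $\xi_{N_0+k}=X_k$, where the $X_k$ are independent copies of a random vector $X$. Each $x_j$ is continuous on $[\tau_j,\infty)$, and between arrivals
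\begin{equation}\label{eq:main}
\dot x_j=\frac1{N(t)}\sum_{i=1}^{N(t)}\psi(|x_i-x_j|)(x_i-x_j),\qquad x_j(\tau_j)=\xi_j .
\end{equation}
The following assumptions hold throughout.
\begin{itemize}
\item The weight $\psi:[0,\infty)\to[0,\infty)$ is locally Lipschitz, and $\psi(r)>0$ for $r>0$.
\item The vector $X$ is integrable with mean $m$, and is not almost surely constant.
\end{itemize}
The solution is unique, and it is global because $\sum_j|x_j|^2$ does not increase between arrivals. We write $\sigma^2=\E|X-m|^2\in(0,\infty]$. The notation $f\asymp g$ means that $f/g$ lies between two positive constants.

\begin{definition}
For $p\ge1$, the \textbf{consensus error} of order $p$ is
\[
M_p(t)=\frac1{N(t)}\sum_{j=1}^{N(t)}|x_j(t)-m|^p .
\]
\end{definition}

The mean variance convergence of \cite{M23} is the statement $\E M_2(t)\to0$. Our first result shows that the condition for consensus depends neither on the weight nor on the law of $X$.

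\begin{theorem}\label{thm:1}
Let $p\ge1$ and $\E|X|^p<\infty$. The condition
\begin{equation}\label{eq:C}
\frac{N(t+1)}{N(t)}\xrightarrow{t\to\infty}1\tag{C}
\end{equation}
is equivalent to each of the following:
\begin{enumerate}
\item[(i)] $M_p(t)\to0$ almost surely;
\item[(ii)] $M_p(t)\to0$ with positive probability;
\item[(iii)] $\E M_p(t)\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}
The conditions in \cite[Theorem 1]{M23} concern $S_n(\lambda)=\sum_{k=1}^nk^{-1}e^{-\lambda(t_n-t_k)}$: consensus holds if $S_n(\psi_*)\to0$, and fails if $S_n(\psi_M)\not\to0$. Let $\kappa(t)$ be the sum of $1/k$ over those $k\ge1$ with $t-1<t_k\le t$. Then \eqref{eq:C} is equivalent to $\kappa(t)\to0$, and for $t_n\le t<t_{n+1}$,
\[
e^{-\lambda}\kappa(t)\le S_n(\lambda)\le\sum_{l\ge0}e^{-\lambda l}\kappa(t_n-l).
\]
So for every $\lambda>0$, $S_n(\lambda)\to0$ is equivalent to \eqref{eq:C}, and Theorem \ref{thm:1} contains that result.
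\end{remark}

\begin{remark}
Neither positivity nor the moment assumption can be dropped. If $\psi(r_0)=0$ for some $r_0>0$, and all opinions take one of two values at distance $r_0$, then nobody moves. If $\E|X|^p=\infty$, then (i)--(iii) fail by the bound $M_p(\tau_j)\ge|\xi_j-m|^p/j$ for $j>N_0$ and the Borel--Cantelli lemma.
\end{remark}

For the rates we need three further objects. The first is the minorant $w(r)=\min_{[0,r]}\psi$, which enters the hypothesis
\begin{equation}\label{eq:H}
\psi(0)>0,\qquad \E\,\frac{|X-m|^2}{w(12|X-m|)}<\infty. \tag{H}
\end{equation}
This implies $\sigma^2<\infty$, and is equivalent to it if $\inf\psi>0$. If $\psi(r)\asymp(1+r)^{-\beta}$ with $\beta>0$, it says that $\E|X|^{2+\beta}<\infty$.

The second describes one agent attracted by a unit mass at $m$. Let $\rho_s(r)$ solve $\partial_s\rho=-\psi(\rho)\rho$ with $\rho_0=r$, and set
\[
G(s)=\E\big[\rho_s(|X-m|)^2\big],\qquad K=\int_0^\infty G(s)\,ds=\E\int_0^{|X-m|}\frac{r}{\psi(r)}\,dr .
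\]
The last equality follows from the substitution $r=\rho_s$.

The third is the maximal arrival rate seen from time $t$,
\[
\Lambda(t)=\sup_{s\ge0}\frac{n_t(s)}{1+s},\qquad n_t(s)=\#\{j:t-s\le\tau_j\le t\}.
\]

\begin{theorem}\label{thm:2}
Assume \eqref{eq:H}. Then $\E M_2(t)\le C(1+\Lambda(t))/N(t)$, where $C$ depends neither on $t$ nor on the arrival times. If in addition $\psi$ is bounded and \eqref{eq:C} holds, then as $t\to\infty$,
\begin{equation}\label{eq:asym}
N(t)\,\E M_2(t)=\sigma^2+\sum_{j=1}^{N(t)}G(t-\tau_j)+o\big(1+\Lambda(t)\big).
\end{equation}
\end{theorem}

For example, if $t_k=k$ then $\Lambda$ is bounded, and the right side of \eqref{eq:asym} is $\sigma^2+\sum_{l\ge0}G(l+t-\lfloor t\rfloor)+o(1)$. For the populations considered in \cite[Theorem 2]{M23} we obtain the exact rate and constant, and we show that heavy tails slow the convergence down when the weight decays.

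\begin{theorem}\label{thm:3}
Let $N(t)=\lfloor e^{t^\alpha}\rfloor$ with $0<\alpha<1$, let $\psi$ be bounded, and let $\sigma^2<\infty$.
\begin{enumerate}
\item[(i)] Under \eqref{eq:H}, we have $0<K<\infty$ and $t^{1-\alpha}M_2(t)\to\alpha K$ in $L^1$. In particular,
\[
\E M_2(t)\sim\frac{\alpha}{t^{1-\alpha}}\;\E\int_0^{|X-m|}\frac r{\psi(r)}\,dr .
\]
\item[(ii)] Let $\psi(r)\asymp(1+r)^{-\beta}$ with $\beta>0$. Then $\E M_2(t)=O(t^{\alpha-1})$ if and only if $\E|X|^{2+\beta}<\infty$.
\item[(iii)] For $\psi$ as in (ii), suppose that $\mathbb P(|X-m|>r)\asymp r^{-q}$ for $r\ge1$, where $2<q\le2+\beta$. Then for large $t$,
\[
\E M_2(t)\le C\begin{cases}t^{-(1-\alpha)(q-2)/\beta},&q<2+\beta,\\ t^{\alpha-1}\ln t,&q=2+\beta.\end{cases}
\]
If $\beta\le q+1$, the reverse inequality holds with another positive constant.
\end{enumerate}
\end{theorem}

We do not know whether the bound in (iii) is sharp for $\beta>q+1$. Since the model is translation invariant, we take $m=0$ from now on.

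\section{Moments and Variance estimates}

\subsection{Convex moments of the model}

Let $\mu_t=N(t)^{-1}\sum_j\delta_{x_j(t)}$, and let $m_1(t)$ be its mean. For a convex function $\Phi\in C^1(\R^d)$, define the nonnegative quantities
\[
B_\Phi(x,y)=(\nabla\Phi(x)-\nabla\Phi(y))\cdot(x-y),\qquad
D_\Phi(t)=\frac12\iint\psi(|x-y|)B_\Phi(x,y)\,d\mu_t(x)\,d\mu_t(y).
\]
It is well known that symmetric interactions dissipate convex moments; see for instance \cite{HO}. With arrivals, this takes the following form.

\begin{proposition}\label{prop:1}
For convex $\Phi\in C^1(\R^d)$ and $0\le s\le t$,
\begin{equation}\label{eq:balance}
\sum_{j\le N(t)}\Phi(x_j(t))+\int_s^tN(u)D_\Phi(u)\,du=\sum_{j\le N(s)}\Phi(x_j(s))+\sum_{N(s)<j\le N(t)}\Phi(\xi_j).
\end{equation}
In particular $m_1(t)=N(t)^{-1}\sum_{j\le N(t)}\xi_j$, and every convex $\Phi:\R^d\to\R$ satisfies
\begin{equation}\label{eq:order}
\sum_{j\le N(t)}\Phi(x_j(t))\le\sum_{j\le N(t)}\Phi(\xi_j).
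\end{equation}
\end{proposition}

\begin{proof}
Between arrivals, symmetrization in \eqref{eq:main} gives $\frac d{dt}\sum_j\Phi(x_j)=-ND_\Phi$. The arrival of agent $j$ adds $\Phi(\xi_j)$ to the sum. This proves \eqref{eq:balance}. Linear $\Phi$ give the formula for $m_1$. Taking $s=0$ and mollifying $\Phi$ gives \eqref{eq:order}.
\end{proof}

\subsection{The Variance functional}

In this subsection $\psi(0)>0$, so $w$ is positive, continuous and nonincreasing. We use the unnormalized variance
\[
Q(t)=\sum_{j\le N(t)}|x_j-m_1|^2=\frac1{N(t)}\sum_{i<j\le N(t)}|x_i-x_j|^2 .
\]
If $\sigma^2<\infty$, Proposition \ref{prop:1} gives
\begin{equation}\label{eq:split}
NM_2=Q+N|m_1|^2,\qquad N\,\E|m_1|^2=\sigma^2+O(1/N).
\end{equation}
We embed $Q$ in a family of convex functionals of the differences $x_i-x_j$. Sums of powers of differences are familiar in alignment dynamics (see \cite{DS}); here we need truncated squares instead. For $R\ge0$ put
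\[
\phi_R(z)=\begin{cases}|z|^2,&|z|\ge R,\\2R|z|-R^2,&R/2<|z|<R,\\0,&|z|\le R/2,\end{cases}
\qquad
g_R(z)=\begin{cases}2z,&|z|\ge R,\\2Rz/|z|,&R/2<|z|<R,\\0,&|z|\le R/2.\end{cases}
\]
Then $\phi_R$ is convex, $g_R$ is an odd selection of its subgradient, $\phi_R(z)\le|z|^2$, and $g_R(z)\cdot z\ge2\phi_R(z)$.

\begin{lemma}[Three-point inequality]\label{lem:three}
Let $z_1+z_2+z_3=0$. Put $I_1=-(g_R(z_2)+g_R(z_3))\cdot z_1$, and define $I_2,I_3$ cyclically. Then
\[
\sum_{k=1}^3\psi(|z_k|)I_k\ge2\sum_{k=1}^3w(3|z_k|)\phi_R(z_k).
\]
\end{lemma}

\begin{proof}
Subgradients are monotone, so $I_1=(g_R(z_2)-g_R(-z_3))\cdot(z_2+z_3)\ge0$, and likewise $I_2,I_3\ge0$. Moreover $\sum_kI_k=\sum_kg_R(z_k)\cdot z_k\ge2\sum_k\phi_R(z_k)$. By symmetry assume $|z_1|\le|z_2|\le|z_3|$. Then
\[
\sum_k\psi(|z_k|)I_k\ge2w(|z_3|)\sum_k\phi_R(z_k)+\big(w(|z_1|)-w(|z_3|)\big)I_1 .
\]
Since $|z_3|\le2|z_2|$, the coefficients of $\phi_R(z_2)$ and $\phi_R(z_3)$ are large enough. It remains to treat $z_1$, and we may assume $\phi_R(z_1)>0$, that is, $R<2|z_1|$.

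If $|z_2|<R$, then $|z_3|<3|z_1|$, so the coefficient of $\phi_R(z_1)$ is large enough too. If $|z_2|\ge R$, then $I_1=2|z_1|^2\ge2\phi_R(z_1)$, and the last term raises this coefficient to $2w(|z_1|)$.
\end{proof}

We now average over $R$. For $s\ge0$, let $\pi_s$ be the positive measure on $[0,\infty)$ with $\pi_s([0,R])=e^{-2sw(3R)}$. Since $\phi_R(z)=2\int_{|z|}^{2|z|}(r-|z|)\mathbf 1_{r\ge R}\,dr$, we have
\[
\varphi_s(z):=\int\phi_R(z)\,\pi_s(dR)=2\int_{|z|}^{2|z|}(r-|z|)\,e^{-2sw(3r)}\,dr .
\]
The first expression shows that $\varphi_s$ is convex and has $\int g_R\,\pi_s(dR)$ as a subgradient. The second shows that it is $C^1$ in $(s,z)$, so this subgradient is $\nabla\varphi_s$. It also gives $\varphi_0(z)=|z|^2$ and
\begin{equation}\label{eq:phi}
\varphi_s(z)\le|z|^2e^{-2sw(6|z|)},\qquad-\partial_s\varphi_s(z)\le2w(3|z|)\varphi_s(z),\qquad|\nabla\varphi_s(z)|\le4|z| .
\end{equation}
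Define
\[
P_s(t)=\frac1{N(t)}\sum_{i<j\le N(t)}\varphi_s(x_i(t)-x_j(t)),\qquad\text{so that}\quad P_0=Q .
\]

\begin{proposition}\label{prop:2}
Let $x_1,\dots,x_n\in\R^d$ be arbitrary, and let $v_j=\frac1n\sum_{i\le n}\psi(|x_i-x_j|)(x_i-x_j)$. Then
\begin{equation}\label{eq:pair}
\sum_{i<j\le n}\nabla\varphi_s(x_i-x_j)\cdot(v_i-v_j)\le-2\sum_{i<j\le n}w(3|x_i-x_j|)\,\varphi_s(x_i-x_j).
\end{equation}
Consequently, every realization of \eqref{eq:main} satisfies, for $s,t\ge0$,
\begin{equation}\label{eq:pathwise}
P_s(t)\le\sum_{j\le N(t)}\frac1j\sum_{i<j}|\xi_i-\xi_j|^2\exp\big(-2(s+t-\tau_j)\,w(6|\xi_i-\xi_j|)\big).
\end{equation}
\end{proposition}

\begin{proof}
As $\nabla\varphi_s$ is odd, the left side of \eqref{eq:pair} equals
\[
\sum_{i,l}\nabla\varphi_s(x_i-x_l)\cdot v_i=-\frac1{2n}\sum_{i,j,l}\psi(|x_i-x_j|)\,B_{\varphi_s}(x_i-x_l,x_j-x_l),
\]
where the indices run independently from $1$ to $n$. With $z_1=x_i-x_j$, $z_2=x_j-x_l$ and $z_3=x_l-x_i$, the summand on the right is $\psi(|z_1|)\int I_1\,\pi_s(dR)$. Average over the cyclic permutations of $(i,j,l)$ and apply Lemma \ref{lem:three}. The triple sum is then at least $2n\sum_{i,j}w(3|x_i-x_j|)\varphi_s(x_i-x_j)$, which proves \eqref{eq:pair}.

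By \eqref{eq:pair} and the middle inequality in \eqref{eq:phi}, the function $u\mapsto P_{s+t-u}(u)$ on $[0,t]$ does not increase between arrivals. Its jump at $\tau_j$, for $j>N_0$, is at most
\[
\frac1j\sum_{i<j}\varphi_{s+t-\tau_j}(x_i(\tau_j)-\xi_j)\le\frac1j\sum_{i<j}\varphi_{s+t-\tau_j}(\xi_i-\xi_j).
\]
Here we applied \eqref{eq:order} at time $\tau_j^-$ to the convex function $\varphi_{s+t-\tau_j}(\cdot-\xi_j)$. The value at $u=0$ is at most the sum of the expressions on the right over $j\le N_0$, since $1/N_0\le1/j$ for these $j$. Summing and using the first inequality in \eqref{eq:phi} gives \eqref{eq:pathwise}.
\end{proof}

\begin{corollary}\label{cor:1}
Under \eqref{eq:H}, the function
\[
\Gamma(s)=8\max_{j\le N_0+1}\E\big[|\xi_j|^2e^{-2sw(12|\xi_j|)}\big]
\]
is finite, nonincreasing and integrable on $[0,\infty)$. It satisfies $G\le\Gamma$ and
\[
\E P_s(t)\le\sum_{j\le N(t)}\Gamma(s+t-\tau_j).
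\]
\end{corollary}

\begin{proof}
We have $\int_0^\infty\Gamma\le4\sum_{j\le N_0+1}\E[|\xi_j|^2/w(12|\xi_j|)]<\infty$. The bound $G\le\Gamma$ follows from $\rho_s(r)\le re^{-sw(r)}$. For the last claim, take expectations in \eqref{eq:pathwise}, noting that $r^2e^{-2sw(6r)}$ increases with $r$ and that $|\xi_i-\xi_j|\le2\max\{|\xi_i|,|\xi_j|\}$.
\end{proof}

\section{Proof of Theorems}

\begin{proof}[Proof of Theorem \ref{thm:1}]
For $R=0,1,2,\dots$, let $\chi_R$ be the radial convex $C^1$ function with
\[
\chi_R(0)=0,\qquad\nabla\chi_R(x)=\min\{(|x|-R)_+,1\}\,\frac{x}{|x|} .
\]
Thus $0\le\chi_R(x)\le(|x|-R)_+$, and $\chi_0(x)>0$ for $x\ne0$. Let $\Omega_0$ be the event on which $n^{-1}\sum_{j\le n}f(\xi_j)\to\E f(X)$ for each of the countably many functions $f(x)=x$, $\chi_R(x)$ and $(|x|^p-R)_+$. It has probability one.

\medskip
\textbf{Sufficiency.} Assume \eqref{eq:C} and fix a realization in $\Omega_0$. By \eqref{eq:order},
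\[
\limsup_{t\to\infty}\int(|x|^p-R)_+\,d\mu_t\le\E(|X|^p-R)_+\xrightarrow{R\to\infty}0 .
\]
Hence every sequence of times tending to infinity has a subsequence along which $\mu_t$ converges weakly to a probability measure $\nu$, and the integrals of all continuous functions bounded by $C(1+|x|^p)$ converge as well. Each such $\nu$ has mean zero, because $m_1(t)\to0$.

Put $L(t)=\int\chi_0\,d\mu_t$ and fix $\varepsilon>0$. We claim that there is $\delta>0$ such that, for all large $t$,
\begin{equation}\label{eq:coercive}
L(t)\ge\varepsilon\quad\Longrightarrow\quad D_{\chi_0}(t)\ge\delta .
\end{equation}
Otherwise, lower semicontinuity yields a limit $\nu$ with $\int\chi_0\,d\nu\ge\varepsilon$ and $\iint\psi(|x-y|)B_{\chi_0}\,d\nu\,d\nu=0$. Since $\psi(|x-y|)>0$ off the diagonal and $\nu$ has mean zero,
\[
0=\iint B_{\chi_0}\,d\nu\,d\nu=2\int\nabla\chi_0(x)\cdot x\,d\nu .
\]
This forces $\nu=\delta_0$, a contradiction.

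By \eqref{eq:order}, $L^*=\sup_tL(t)$ is finite. Take $T=(L^*+1)/\delta$. Between arrivals $\dot L=-D_{\chi_0}$, and the upward jumps of $L$ in $(t-T,t]$ add up to at most
\[
J(t)=\frac1{N(t-T)}\sum_{N(t-T)<j\le N(t)}\chi_0(\xi_j).
\]
Condition \eqref{eq:C} gives $N(t)/N(t-T)\to1$, so $J(t)\to0$ on $\Omega_0$. For large $t$ we cannot have $L\ge\varepsilon$ throughout $[t-T,t]$, since \eqref{eq:coercive} would then give $L(t)\le-1+J(t)<0$. So $L<\varepsilon$ somewhere in this interval, and $L(t)\le\varepsilon+J(t)$. It follows that $L(t)\to0$. Every limit $\nu$ is therefore $\delta_0$, and $M_p(t)\to0$.

This proves (i), and hence (ii). It also proves (iii), because $M_p(t)$ is dominated by the uniformly integrable averages $N(t)^{-1}\sum_{j\le N(t)}|\xi_j|^p$.

\medskip
\textbf{Necessity.} As $\psi$ may be unbounded, we must control the effect of remote agents. We claim that for $R\ge1$,
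\begin{equation}\label{eq:far}
B_{\chi_0}(x,y)\le4B_{\chi_R}(x,y)\qquad\text{whenever }|x|\ge3(R+1).
\end{equation}
If $|y|\ge R+1$, then $B_{\chi_0}=B_{\chi_R}$. Let $|y|<R+1$, and put $B_*=\frac x{|x|}\cdot(x-y)$. Then $B_*\ge\frac23|x|$ and $B_{\chi_0}\le2|x-y|\le\frac83|x|\le4B_*$. If $|y|\le R$, then $B_{\chi_R}=B_*$. If $R<|y|<R+1$, then $B_{\chi_R}$ is a convex combination of $B_*$ and $B_{\chi_0}$. In both cases \eqref{eq:far} follows.

For pairs in the ball of radius $3(R+1)$, the weight is bounded and $B_{\chi_0}\le2(|x|+|y|)$. Together with \eqref{eq:far} this gives
\[
D_{\chi_0}\le C_RM_1+4D_{\chi_R}.
\]
By \eqref{eq:balance}, $\int_0^tND_{\chi_R}\,du\le\sum_{j\le N(t)}\chi_R(\xi_j)$. Applying \eqref{eq:balance} to $\chi_0$ on $[t-1,t]$, we obtain
\begin{equation}\label{eq:nec}
\frac1{N(t)}\sum_{N(t-1)<j\le N(t)}\chi_0(\xi_j)\le M_1(t)+C_R\int_{t-1}^tM_1(u)\,du+\frac4{N(t)}\sum_{j\le N(t)}\chi_R(\xi_j).
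\end{equation}
Under (ii), evaluate \eqref{eq:nec} at a realization in $\Omega_0$ for which $M_1\to0$. Under (iii), take expectations and use $\E M_1\to0$. In either case,
\[
\E\chi_0(X)\,\limsup_{t\to\infty}\Big(1-\frac{N(t-1)}{N(t)}\Big)\le4\,\E\chi_R(X).
\]
Since $\E\chi_0(X)>0$, letting $R\to\infty$ proves \eqref{eq:C}.
\end{proof}

\begin{remark}
The event $\Omega_0$ depends only on the sequence $(X_k)$. On it, $M_p(t)\to0$ is equivalent to \eqref{eq:C} simultaneously for all admissible weights, initial data and arrival times. The arrival times may thus be random, with any dependence on the opinions.
\end{remark}

For the rates we separate recent arrivals from older agents. The next lemma will be used for the older ones.

\begin{lemma}\label{lem:max}
Let $f:[0,\infty)\to[0,\infty)$ be nonincreasing and integrable. For $t,T\ge0$,
\[
\sum_{j:\,\tau_j\le t-T}f(t-\tau_j)\le\Lambda(t)\Big((1+T)f(T)+\int_T^\infty f(s)\,ds\Big),
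\]
and the last factor tends to zero as $T\to\infty$.
\end{lemma}

\begin{proof}
Let $\tilde f(s)=f(\max\{s,T\})$. For $0<y<f(T)$, the set $\{\tilde f>y\}$ is an interval starting at $0$, of some length $s_y$. At most $(1+s_y)\Lambda(t)$ agents have their age $t-\tau_j$ in it. Integration in $y$ gives the bound. The last claim follows from $Tf(T)\le2\int_{T/2}^\infty f$.
\end{proof}

Recent arrivals behave like independent agents attracted to the origin. Write $F(z)=\psi(|z|)z$, $\psi_M=\sup\psi$ and $Y_j(t)=\rho_{t-\tau_j}(|\xi_j|)^2$.

\begin{lemma}\label{lem:young}
Assume \eqref{eq:C}, $\psi_M<\infty$ and $\sigma^2<\infty$. For each $T>0$,
\[
\E\,\big||x_j(t)-m_1(t)|^2-Y_j(t)\big|\xrightarrow{t\to\infty}0,\qquad\text{uniformly for }N(t-T)<j\le N(t).
\]
\end{lemma}

\begin{proof}
Let $t>T$. Let $y_j$ solve $\dot y_j=-F(y_j)$ with $y_j(\tau_j)=\xi_j$, so that $|y_j(t)|^2=Y_j(t)$ and $|y_j|\le|\xi_j|$. Put $Z=\psi_M\int_{t-T}^tM_1(u)\,du$. Since $M_1^2\le M_2$, Theorem \ref{thm:1} shows that $Z$ and $m_1(t)$ tend to zero in $L^2$. From \eqref{eq:main} we get $x_j\cdot\dot x_j\le\psi_M|x_j|M_1$, and hence $|x_j|\le|\xi_j|+Z$ on $[\tau_j,t]$.

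Fix $A>0$. As $F$ is locally Lipschitz with at most linear growth, $|F(x-y)-F(x)|\le C_A|y|$ for $|x|\le A+1$ and all $y$. Since $\dot x_j=-\int F(x_j-y)\,d\mu_u(y)$, on the event $\{|\xi_j|\le A,\ Z\le1\}$ we have
\[
|\dot x_j-\dot y_j|\le C_A\big(M_1+|x_j-y_j|\big).
\]
Gronwall's lemma gives $|x_j(t)-y_j(t)|\le C_{A,T}Z$ on this event. Elsewhere we use $|x_j-y_j|\le2|\xi_j|+Z$. After enlarging the constant, we have in all cases
\[
|x_j(t)-y_j(t)|\le C_{A,T}Z+2|\xi_j|\mathbf 1_{|\xi_j|>A}.
\]
Let $t\to\infty$ and then $A\to\infty$. We find that $x_j(t)-m_1(t)-y_j(t)\to0$ in $L^2$, uniformly in $j$. Since $\E|y_j(t)|^2\le\sigma^2$, the lemma follows by Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Corollary \ref{cor:1} with $s=0$ and Lemma \ref{lem:max} with $T=0$ give
\begin{equation}\label{eq:Qbound}
\E Q(t)\le\Big(\Gamma(0)+\int_0^\infty\Gamma\Big)\Lambda(t).
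\end{equation}
With \eqref{eq:split}, this proves the first assertion.

Now let $\psi$ be bounded and assume \eqref{eq:C}. Fix $T>0$, and put $n=N(t-T)$ and $\eta=(N(t)-n)/n$. Then $\eta\to0$, and we take $t>T$ so large that $\eta\le1$. For $u\in[t-T,t]$ define
\[
W(u)=\frac1n\sum_{i<j\le n}\varphi_{(t-u)/2}(x_i(u)-x_j(u)).
\]
This function is continuous and piecewise $C^1$, and $W(t-T)=P_{T/2}(t-T)$. For $i\le n$, with $v_i$ as in Proposition \ref{prop:2},
\[
\dot x_i=\frac n{N(u)}v_i+e_i,\qquad e_i=\frac1{N(u)}\sum_{n<l\le N(u)}F(x_l-x_i).
\]
Cauchy--Schwarz gives $\sum_{i\le n}|e_i|^2\le\psi_M^2\eta\,Q(u)$. Since $n/N(u)\ge\frac12$, the dissipation \eqref{eq:pair} absorbs the time derivative of $\varphi_{(t-u)/2}$, by \eqref{eq:phi}. What remains is
\[
\dot W(u)\le\frac4n\sum_{i<j\le n}|x_i-x_j|\,|e_i-e_j|\le4\,Q(u)^{1/2}\Big(\sum_{i\le n}|e_i|^2\Big)^{1/2}\le4\psi_M\sqrt\eta\,Q(u).
\]
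In the middle step we used the identity $\frac1n\sum_{i<j\le n}|a_i-a_j|^2=\min_z\sum_{i\le n}|a_i-z|^2$.

At time $t$ we have $\sum_{j\le n}(x_j-m_1)=-\sum_{n<j\le N(t)}(x_j-m_1)$. Therefore
\begin{align*}
\sum_{j\le n}|x_j(t)-m_1(t)|^2&=W(t)+\frac1n\Big|\sum_{n<j\le N(t)}(x_j(t)-m_1(t))\Big|^2\\
&\le P_{T/2}(t-T)+4\psi_M\sqrt\eta\int_{t-T}^tQ(u)\,du+\eta\,Q(t).
\end{align*}
For $u\in[t-T,t]$ we have $n_u(s)\le n_t(s+T)$, so $\Lambda(u)\le(1+T)\Lambda(t)$. By \eqref{eq:Qbound}, the last two terms thus have expectation $o(\Lambda(t))$. For $j\le n$ we have $t-\tau_j\ge T$. Corollary \ref{cor:1} and Lemma \ref{lem:max} then give
\begin{equation}\label{eq:old}
\E P_{T/2}(t-T)\le\sum_{j\le n}\Gamma\Big(\frac{t-\tau_j}2\Big)\le\varepsilon(T)\Lambda(t),
\end{equation}
where $\varepsilon(T)$ does not depend on $t$ and tends to zero as $T\to\infty$.

There are at most $(1+T)\Lambda(t)$ agents with $j>n$. Applying Lemma \ref{lem:young} to them, we conclude that
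\begin{equation}\label{eq:L1}
\limsup_{t\to\infty}\frac1{\Lambda(t)}\,\E\,\Big|Q(t)-\sum_{N(t-T)<j\le N(t)}Y_j(t)\Big|\le\varepsilon(T).
\end{equation}
In this sum $\E Y_j(t)=G(t-\tau_j)$. Also $\sum_{j\le n}G(t-\tau_j)\le\varepsilon(T)\Lambda(t)$, by $G\le\Gamma$ and the second inequality in \eqref{eq:old}. Letting $T\to\infty$ gives $\E Q(t)=\sum_{j\le N(t)}G(t-\tau_j)+o(\Lambda(t))$, and \eqref{eq:asym} follows from \eqref{eq:split}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
Here $N_0=1$ and $\tau_j=(\ln j)^{1/\alpha}$. Write $N=N(t)$ and $b=\alpha t^{\alpha-1}$, so that $b\to0$ and $Nb\to\infty$. For $0\le s\le t$,
\[
n_t(s)=e^{t^\alpha}-e^{(t-s)^\alpha}+O(1),\qquad bs\le t^\alpha-(t-s)^\alpha\le bs/\alpha .
\]
Consequently, as $t\to\infty$,
\begin{equation}\label{eq:count}
n_t(s)\sim Nbs\ \text{ for fixed }s>0,\qquad n_t(s)\asymp N\min\{1,bs\}\ \text{ uniformly for }s\ge1 .
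\end{equation}
Thus \eqref{eq:C} holds and $\Lambda(t)\asymp Nb$. As $G$ is continuous, we also have, for fixed $T$,
\begin{equation}\label{eq:riemann}
\frac1{Nb}\sum_{N(t-T)<j\le N}G(t-\tau_j)\longrightarrow\int_0^TG(s)\,ds .
\end{equation}

\textbf{Part (i).} We have $K>0$ because $X$ is not constant, and $K<\infty$ by Corollary \ref{cor:1}. The sum in \eqref{eq:L1} has $k=O(Nb)$ independent terms, with $0\le Y_j\le|\xi_j|^2$. Splitting each term according to whether $|\xi_j|\le A$ gives
\[
\E\Big|\sum_j(Y_j-\E Y_j)\Big|\le A^2\sqrt k+2k\,\E\big[|X|^2\mathbf 1_{|X|>A}\big].
\]
As $A$ is arbitrary, the left side is $o(Nb)$. Combining this with \eqref{eq:L1} and \eqref{eq:riemann}, and letting $T\to\infty$, we get $Q(t)/(Nb)\to K$ in $L^1$. By \eqref{eq:split}, $M_2(t)/b\to K$ in $L^1$ as well.

\medskip
\textbf{Part (ii).} If $\E|X|^{2+\beta}<\infty$, part (i) applies. Otherwise $K=\infty$. Lemma \ref{lem:young} and \eqref{eq:riemann} do not require \eqref{eq:H}, and they give $\liminf\E M_2(t)/b\ge\int_0^TG$ for every $T$. Hence $\E M_2(t)/b\to\infty$.

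\medskip
\textbf{Part (iii).} Put $\theta=(q-2)/\beta\in(0,1]$. For $S=\infty$, and also for $S=\alpha/(2b)$, \eqref{eq:count} yields
\begin{equation}\label{eq:ages}
\frac1N\sum_{j:\,0\le t-\tau_j\le S}(1+t-\tau_j)^{-\theta}=\frac\theta N\int_0^\infty\frac{n_t(\min\{s,S\})}{(1+s)^{1+\theta}}\,ds\asymp\begin{cases}b^\theta,&\theta<1,\\ b\ln(1/b),&\theta=1.\end{cases}
\end{equation}
Splitting the range of $|X|$ dyadically gives
\[
\Gamma(s)\le C\sum_{k\ge0}2^{(2-q)k}\exp(-cs2^{-\beta k})\le C'(1+s)^{-\theta}.
\]
The bound $\E Q(t)\le\sum_j\Gamma(t-\tau_j)$ was derived from \eqref{eq:pathwise} without using the integrability of $\Gamma$, so it still holds. The upper bound now follows from \eqref{eq:split} and \eqref{eq:ages} with $S=\infty$.

For the lower bound, let $\beta\le q+1$ and $S=\alpha/(2b)$. Then $N(t-S)\ge N/2$ for large $t$. By \eqref{eq:ages}, it suffices to show that for large $t$,
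\begin{equation}\label{eq:single}
\E|x_j(t)|^2\ge c(1+s)^{-\theta}\qquad\text{whenever }s:=t-\tau_j\in[0,S].
\end{equation}
Put $R=R_0(1+s)^{1/\beta}$, where $R_0\ge4\max\{1,|\xi_1|\}$ will be fixed below. By the tail assumption, there are constants $A,c_1,C_1$, independent of $R$, such that
\[
\mathbb P(2R\le|\xi_j|\le AR)\ge c_1R^{-q},\qquad \E U\le C_1R^{1-q},\quad\text{where }U=\frac1N\sum_{i\le N,\ i\ne j}(|\xi_i|-R/4)_+ .
\]
By independence and Markov's inequality, the event $\mathcal A=\{2R\le|\xi_j|\le AR,\ U\le2C_1R^{1-q}\}$ has probability at least $c_1R^{-q}/2$. Since $R$ is bounded by a power of $t$, we have $AR/N\le R^{1-q}$ for large $t$. On $\mathcal A$, \eqref{eq:order} therefore gives, for $u\in[\tau_j,t]$,
\[
\int_{|y|>R/2}|y|\,d\mu_u\le2\int(|y|-R/4)_+\,d\mu_u\le4\Big(U+\frac{AR}N\Big)\le CR^{1-q}.
\]

Let $R\le|x|\le2R$. Then $|F(x-y)|\le CR^{1-\beta}$ for $|y|\le R/2$, and $|F(x-y)|\le CR^{-\min\{\beta,1\}}|y|$ for $|y|>R/2$. So on $\mathcal A$, while agent $j$ is in this annulus, its speed is at most
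\[
C\big(R^{1-\beta}+R^{1-q-\min\{\beta,1\}}\big)\le C_2R^{1-\beta}.
\]
Here we used $\beta\le q+1$, and $C_2$ does not depend on $R_0$. Crossing the annulus takes time at least $R^\beta/C_2$, which exceeds $s$ once we fix $R_0$ with $R_0^\beta\ge C_2$. Hence $|x_j(t)|\ge R$ on $\mathcal A$, and $\E|x_j(t)|^2\ge c_1R^{2-q}/2$. This is \eqref{eq:single}.
\end{proof}

\end{document}
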